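# Maximum Likelihood Attains the Rate $D/n$ on Exponential Models of Polynomials of Every Degree

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the maximum-likelihood estimator over the densities whose logarithm is a polynomial of degree at most $D$. We prove that its squared Hellinger risk is at most a universal constant times the sum of $D/n$ and the Kullback–Leibler approximation error. There is no logarithmic factor, no condition on the true density or on the interval, and no growth condition on the degree. The result holds although the maximal log-likelihood ratio admits no bound in terms of $D$ and $n$. We deduce risk bounds and an oracle inequality for piecewise polynomials with arbitrary partitions and degrees, as well as optimal rates for rough or vanishing densities.**

***Index Terms*—Density estimation, exponential families, Hellinger distance, logarithmic potential, maximum entropy, maximum likelihood, model selection.**

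## I. INTRODUCTION

Let $X_1,\ldots,X_n$ be a sample from a distribution $P$ with Lebesgue density $s$ on an interval. We estimate $s$ by maximizing the likelihood over the densities whose logarithm is a polynomial of degree at most $D$. On a bounded interval, this gives the density of maximal entropy with the first $D$ empirical moments. We ask whether its estimation error is always of order $D/n$.

These models go back to Neyman [1], and Crain [2] studied the existence of the estimator. Barron and Sheu [3] obtained its rate of convergence in probability for the Kullback–Leibler loss, when $\log s$ has at least two square-integrable derivatives and $D^3/n\to0$. The multivariate extension of Butucea *et al.* [4] has the same growth condition in dimension one. Related asymptotic results are due to Portnoy [5] and Stone [6]. Yang and Barron [7] obtained nonasymptotic bounds by restricting the models to uniformly bounded log densities.

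Castellan [8] treated unrestricted exponential models of piecewise polynomials and justified Akaike's criterion for them. In her theorem, $\log s$ and the degrees are bounded, the intervals are not too short, and the constants depend on $s$. Moreover, the risk is computed only on an event where the estimator stays away from zero. General theorems on maximum likelihood [9]–[11] require entropy conditions which, as we shall see, cannot hold uniformly here. Bounds free of such conditions are known for other estimators, notably the $\rho$-estimators [12]–[14], with a logarithmic factor for exponential families.

In this correspondence, we show that the maximum-likelihood estimator itself needs none of these restrictions. The difficulty is that it may have extremely high and narrow peaks at some observations, and these peaks may dominate the likelihood. We show that, by moving some zeros of a polynomial, one can approximately halve it while keeping its peaks, at a cost of order one per zero. The peaks therefore cannot compensate for a poor fit elsewhere.

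## II. STATISTICAL FRAMEWORK AND RESULTS

### A. Exponential Models of Polynomials

Let $\mathbb X$ be an interval, bounded or not. For $D\ge1$, let $\mathcal P_D$ be the space of real polynomials of degree at most $D$. Let $\mathcal E_D$ be the set of densities on $\mathbb X$ whose logarithm belongs to $\mathcal P_D$, which we assume nonempty. We write $P_n$ for the empirical measure, $\nu_n=P_n-P$, and $\log_+=\max(\log,0)$. The letter $C$ denotes universal constants, which may change from line to line.

### B. Maximum-Likelihood Estimators

We call maximum-likelihood estimator any estimator $\hat s_D\in\mathcal E_D$ such that

$$\sum_{i=1}^n\log\hat s_D(X_i)\ge\sup_{t\in\mathcal E_D}\sum_{i=1}^n\log t(X_i)-D.\tag{1}$$

If $\mathbb X$ is bounded and $D<2n$, the supremum is almost surely attained (see [2], [8]). It follows by restriction that it is also finite when $\mathbb X$ is unbounded. The tolerance in (1) covers the cases where it is not attained.

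### C. Loss and Approximation Error

We set

$$h^2(s,t)=\frac12\int(\sqrt s-\sqrt t)^2,\qquad K(s,t)=\int s\log\frac st,\qquad K(s,\mathcal E)=\inf_{t\in\mathcal E}K(s,t),$$

and recall that $2h^2\le K$.

### D. The Main Theorem

*Theorem 2.1:* There is a universal constant $C$ such that, for every interval $\mathbb X$, every density $s$ on $\mathbb X$, and all $1\le D<2n$,

$$\mathbf E\left[h^2(s,\hat s_D)\right]\le C\left(K(s,\mathcal E_D)+\frac Dn\right).\tag{2}$$

If $s\in\mathcal E_D$, then $\mathbf P[h^2(s,\hat s_D)>C(D+y)/n]\le e^{-y}$ for all $y>0$.

*Remark 1:* The term $D/n$ has the right order. Indeed, for fixed $D$ and $s\in\mathcal E_D$ on a bounded interval, the exact maximizer satisfies $8nh^2(s,\hat s_D)\to\chi^2_D$ in distribution. Our constant $C$ is large, and we have not tried to optimize it.

*Remark 2:* Entropy methods show that *every* density of the model which is more likely than $s$ is close to $s$. This is false here. Fix $n\ge4$, take $\mathbb X=\mathbb R$ and

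$$s(x)\propto\exp\left(-\lambda x^2(x-1)^2-x\log n\right),$$

and let $\lambda\to\infty$. With limiting probability $(n/(n+1))^n>1/e$, exactly one observation $X$ is near $1$, the others being $O_P(\lambda^{-1/2})$. Put

$$g(x)=x^4\left(\tfrac14\log\lambda-\lambda^{3/2}(x-X)^2\right)-3\lambda x^2(x-X)^2.$$

Then $\int se^g=O_P(1)$ and $\sum_ig(X_i)=\frac14\log\lambda+O_P(1)$. Thus the element of $\mathcal E_6$ proportional to $se^g$ has a likelihood ratio tending to infinity. Yet it stays away from $s$, since its component near $0$ has half the standard deviation of that of $s$.

*Remark 3:* Castellan [8, Sec. II-C] would have preferred a Hellinger approximation error. This is impossible in (2). On $[0,1]$, take $s=(1-\varepsilon)t+\varepsilon$ with $t(x)\propto e^{-x/\varepsilon^2}$, so that $h^2(s,t)\le\varepsilon$. As $n\to\infty$, $\hat s_1$ tends to a truncated exponential density with mean about $\varepsilon/2$. The distance of this limit to $s$ tends to $1$ as $\varepsilon\to0$.

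### E. Applications

In this subsection, $\mathbb X=[0,1]$.

*1) Piecewise Polynomials:* As in [8], let $\mathfrak m=(m,(r_I)_{I\in m})$ consist of a finite partition $m$ into intervals and of degrees $r_I\ge0$. Let $\mathcal P_{\mathfrak m}$ be the corresponding space of piecewise polynomials, $\mathcal E_{\mathfrak m}$ the exponential model, and $D_{\mathfrak m}=\dim\mathcal P_{\mathfrak m}-1$. We put

$$\hat s_{\mathfrak m}=\sum_{I\in m}P_n(I)\,\hat s_I\mathbb 1_I.$$

Here $\hat s_I$ is the maximum-likelihood estimator of degree $r_I$ based on the observations in $I$ if $nP_n(I)>r_I/2$, and the uniform density on $I$ otherwise.

*Proposition 2.1:* For every density $s$, every $n$, and every $\mathfrak m$,

$$\mathbf E\left[h^2(s,\hat s_{\mathfrak m})\right]\le C\left(K(s,\mathcal E_{\mathfrak m})+D_{\mathfrak m}/n\right).$$

*2) Model Selection:* Since the likelihood ratios can be arbitrarily large, we compare these estimators by means of the bounded statistic of Baraud and Birgé [13],

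$$T(t,t')=P_n\left(\frac{\sqrt{t'}-\sqrt t}{\sqrt{t'}+\sqrt t}\right),\qquad\text{with }0/0=0.$$

Given a finite family $\mathfrak M$, let $\tilde s=\hat s_{\hat{\mathfrak m}}$, where $\hat{\mathfrak m}$ minimizes

$$\operatorname{crit}(\mathfrak m)=\max_{\mathfrak m'\in\mathfrak M}\left\{T(\hat s_{\mathfrak m},\hat s_{\mathfrak m'})-\operatorname{pen}(\mathfrak m')\right\}+\operatorname{pen}(\mathfrak m).$$

*Proposition 2.2:* There is a universal constant $C_0$ with the following property. Let the weights $L_{\mathfrak m}\ge0$ satisfy $\sum_{\mathfrak m}e^{-L_{\mathfrak m}D_{\mathfrak m}}\le\Sigma$, and let $\operatorname{pen}(\mathfrak m)\ge C_0(1+L_{\mathfrak m})D_{\mathfrak m}/n$. Then, for every density $s$,

$$\mathbf E\left[h^2(s,\tilde s)\right]\le C\inf_{\mathfrak m\in\mathfrak M}\left\{K(s,\mathcal E_{\mathfrak m})+\operatorname{pen}(\mathfrak m)\right\}+C\,\frac{1+\Sigma}n.$$

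This has the form of [8, Theorem 2.1], without the restrictions recalled in Section I. Unlike that theorem, it does not concern Akaike's criterion and gives no sharp penalty constant.

*3) Rates of Convergence:*

*Proposition 2.3:* Assume that $\log s$ is Hölder of order $\alpha>0$, or that $\sqrt s$ is Hölder of order $\alpha\in(0,1]$. Then $\hat s_D$ with $D=\lceil n^{1/(2\alpha+1)}\rceil$ has squared Hellinger risk $O(n^{-2\alpha/(2\alpha+1)})$, uniformly over Hölder balls. The same holds for $\tilde s$, built on $\{\mathcal E_D,\ 1\le D\le n\}$ with penalty $2C_0D/n$.

This is the minimax rate (see [15]). For $\alpha\le1$, the required degree is outside the range $D^3/n\to0$. In the second case, $s$ may vanish on whole intervals.

## III. PROOF OF THE MAIN RESULTS

### A. Proof of Theorem 2.1

*1) Reduction:* Since $h^2\le1$, we may assume $n\ge2$. It suffices to prove that, whenever $s\in\mathcal E_D$,

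$$\mathbf E\exp\left(nh^2(s,\hat s_D)/C\right)\le e^D.\tag{3}$$

The deviation bound then follows from Markov's inequality. For arbitrary $s$ and $t\in\mathcal E_D$, the variational formula for the Kullback–Leibler information and (3), applied under $t$, give

$$\mathbf E_s\left[nh^2(t,\hat s_D)/C\right]\le nK(s,t)+D.$$

Since $h^2(s,\hat s_D)\le K(s,t)+2h^2(t,\hat s_D)$, this implies (2).

From now on, $s\in\mathcal E_D$. Let $A\ge A_0$ be a constant to be chosen, where $A_0$ is given by Lemma 1.1. Until this choice is made, the constants $C$ do not depend on $A$. Put

$$f=\log(\hat s_D/s)\in\mathcal P_D,\qquad\mathsf h=nh^2(s,\hat s_D)=\tfrac n2P\left[(e^{f/2}-1)^2\right],$$

$$\mathcal N=\{i:f(X_i)>A\},\qquad N=|\mathcal N|.$$

If $g\in\mathcal P_D$ and $Pe^g<\infty$, then (1), applied to $se^g/Pe^g$, and the inequality $\log y\le y-1$ give

$$nP(e^f-e^g)\le\sum_{i=1}^n(f-g)(X_i)+D.\tag{4}$$

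*2) Isolation of the Observations:* Let $R(x)$ be the radius defined in Lemma 2.1, and set

$$R_i=\min\left\{R(X_i),\ \frac1{ns(X_i)},\ \frac12\min_{j\ne i}|X_j-X_i|\right\},\qquad J_i=(X_i-R_i,X_i+R_i).$$

Almost surely, these intervals are nonempty and disjoint. On $J_i$, we have

$$e^{-2}\le s/s(X_i)\le e^2,\qquad nR_i\,s\le e^2.\tag{5}$$

Let $\zeta_i$ be defined by (20), and put

$$\xi_i=\log_+\frac1{ns(X_i)R(X_i)},\qquad\mu_i=\frac1{R_i}\int_{J_i}e^f\,dx.$$

If the nearest neighbor of $X_i$ is at distance $\ell<R(X_i)$, the interval between them has probability at most $e^2s(X_i)\ell$. Hence, in all cases, $-\log(ns(X_i)R_i)\le\xi_i+\zeta_i+3$, and

$$\log_+\mu_i\le\log_+\left(n\int_{J_i}\hat s_D\right)+\xi_i+\zeta_i+5.\tag{6}$$

*3) Control of the Random Terms:* Lemma 2.1 gives $\mathbf P(\xi_i>y)\le CDe^{-y}/n$ for $y\ge0$. Therefore $\mathbf E\exp(\frac12\sum_i\xi_i)\le e^{CD}$.

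We apply Lemma 3.2 to $\mathcal P_D$, with $\delta=e^{-A}$, for the two functions

$$\phi_A(v)=\max\{-A,\min(v,A)\},\qquad\psi_A(v)=\min\{1,(v-A+1)_+\}.$$

Let $\Xi$ be the sum of $D$, of $\sum_i\xi_i$, and of the two resulting random variables. By the inequalities of Hölder and Jensen,

$$\mathbf Ee^{\Xi/C(A)}\le e^D,\tag{7}$$

where $C(A)$ depends only on $A$.

The function $\theta(v)=1-e^{-v^2}$ satisfies $\theta(v)\le7(e^{v/2}-1)^2$, so that $nP\theta(f)\le14\mathsf h$. Also, $nP(f>A-1)\le Ce^{-A}\mathsf h$. Since $N\le nP_n\psi_A(f)$, inequality (21) gives

$$N\le Ce^{-A}\mathsf h+\Xi.\tag{8}$$

By (5), $\sum_{i\in\mathcal N}n\int_{J_i}\hat s_D\le4\mathsf h+CN$. We sum (6) over $\mathcal N$, using $\log_+y\le A+e^{-A}y$ and (22), and obtain

$$\sum_{i\in\mathcal N}\log_+\mu_i\le C\left(AN+e^{-A}\mathsf h+\Xi\right).\tag{9}$$

*4) Conclusion:* Apply Lemma 1.1 to $f$ and to the discs with centers $X_i$ and radii $R_i$. It provides a polynomial $g$ and a set $Z$. By (5) and property b),

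$$nP(Z)+nP(e^g\mathbb 1_Z)\le CN.\tag{10}$$

Outside $Z$, we have $e^g\le1+e^f$, so (4) applies.

Put $u=f-g\in\mathcal P_D$. If $i\notin\mathcal N$, then $X_i\notin Z$ and $u(X_i)\le A$, whence $u(X_i)\le\phi_A(u(X_i))$. Combining (4), property c), and (9), we get

$$nP\left(e^f-e^g-\phi_A(u)\right)\le n\nu_n(\phi_A(u))+C\left(AN+e^{-A}\mathsf h+\Xi\right).\tag{11}$$

Since $|u|\le|f|$ outside $Z$, we have $nP\theta(u)\le14\mathsf h+CN$. Thus, by (21), the first term on the right of (11) can be absorbed into the second.

It remains to bound the left side from below. We always have $\phi_A(u)\le e^u-1$. Outside $Z$, we also have $|g-u|\le|f|/2$, so that

$$\begin{aligned}e^f-e^g-\phi_A(u)&\ge(e^g-1)(e^u-1)\\&=4e^{f/2}\left(\sinh^2\frac f4-\sinh^2\frac{g-u}4\right)\ge\frac34(e^{f/2}-1)^2.\end{aligned}$$

On $Z$, the same lower bound holds after subtracting $1+A+e^g$. By (10), the left side of (11) is therefore at least $\frac32\mathsf h-CAN$. Using (8), we obtain

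$$\tfrac32\mathsf h\le CAe^{-A}\mathsf h+CA\,\Xi.$$

We fix $A\ge A_0$ such that $CAe^{-A}\le1/2$. Then $\mathsf h\le CA\,\Xi$, and (3) follows from (7). □

### B. Proof of Proposition 2.1

We ignore the intervals with $P(I)=0$. Let $s_I=s\mathbb 1_I/P(I)$ and $N_I=nP_n(I)$, and let $\mathcal E_I$ be the model on $I$. The triangle inequality through $\sum_IP_n(I)s_I$ gives

$$h^2(s,\hat s_{\mathfrak m})\le\sum_I\frac{(P_n(I)-P(I))^2}{P(I)}+\frac2n\sum_IN_Ih^2(s_I,\hat s_I).$$

The first sum has expectation at most $(|m|-1)/n$. Given the counts, the expectation of $N_Ih^2(s_I,\hat s_I)$ is at most $C(N_IK(s_I,\mathcal E_I)+r_I)$. This is immediate if $r_I=0$ or $N_I\le r_I/2$, and follows from Theorem 2.1 otherwise. We conclude with the identity $\sum_IP(I)K(s_I,\mathcal E_I)=K(s,\mathcal E_{\mathfrak m})$. □

### C. Proof of Proposition 2.2

We have $T(t,t')=P_n\phi(v)$, where $\phi(v)=\tanh(v/4)$ and $v=\log(t'/t)$, with $v=0$ where both densities vanish. By [13, Proposition 3],

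$$P\phi(v)\le4h^2(s,t)-\tfrac38h^2(s,t'),\qquad P\phi^2(v)\le3\sqrt2\left(h^2(s,t)+h^2(s,t')\right).$$

Moreover, $\theta\le17\phi^2$. Fix $\mathfrak m$, and apply (21) with $A=1$ and $\delta=10^{-4}$ to each space $\mathcal P_{\mathfrak m}+\mathcal P_{\mathfrak m'}$, whose dimension is at most $D_{\mathfrak m}+D_{\mathfrak m'}+1$. The inequality extends to $v=\log(\hat s_{\mathfrak m'}/\hat s_{\mathfrak m})$, on replacing the zero values of both estimators by $\varepsilon$ and letting $\varepsilon\to0$.

If $C_0$ is large enough, a union bound shows that, with probability at least $1-\Sigma e^{-y}$, for all $\mathfrak m'$,

$$T(\hat s_{\mathfrak m},\hat s_{\mathfrak m'})+\operatorname{pen}(\mathfrak m)-\operatorname{pen}(\mathfrak m')\le Q-\tfrac14h^2(s,\hat s_{\mathfrak m'}),$$

where $Q=5h^2(s,\hat s_{\mathfrak m})+2\operatorname{pen}(\mathfrak m)+C(1+y)/n$. Since $T$ is antisymmetric,

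$$\tfrac14h^2(s,\tilde s)-Q\le\operatorname{crit}(\hat{\mathfrak m})\le\operatorname{crit}(\mathfrak m)\le Q.$$

We integrate with respect to $y$ and use Proposition 2.1. □

### D. Proof of Proposition 2.3

It suffices to show that $K(s,\mathcal E_D)=O(D^{-2\alpha})$. For $p\in\mathcal P_D$ and $t=e^{2p}$,

$$K(s,\mathcal E_D)\le\int\left(s\log(s/t)-s+t\right).$$

The integrand is $O((\sqrt s-\sqrt t)^2)$ when $s/t=O(1)$. The first case thus follows from Jackson's theorem [16, Ch. 7].

In the second case, regard $u=\sqrt s+D^{-\alpha}$ as an even periodic function of $\vartheta$, where $x=(1+\cos\vartheta)/2$. If $L$ is its Hölder constant, then

$$|\log u(\vartheta+y)-\log u(\vartheta)|\le L|y|^\alpha\left(1+L|Dy|^\alpha\right)/u(\vartheta).$$

Convolve $\log u$ with Jackson's kernel of degree at most $D$, whose second moment is $O(D^{-2})$. This gives $p\in\mathcal P_D$ with $|p-\log u|=O(D^{-\alpha}/u)=O(1)$. Hence $s/t=O(1)$ and $|\sqrt t-\sqrt s|=O(D^{-\alpha})$. □

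## APPENDIX I
## HALVING A POLYNOMIAL WHILE KEEPING ITS PEAKS

The following deterministic lemma is the main step. The use of an equilibrium measure as a local degree is familiar from Bernstein-type inequalities (see Totik [17]).

*Lemma 1.1:* There are universal constants $A_0\ge3$ and $C$ with the following property. Let $A\ge A_0$ and $f\in\mathcal P_D$. Let $\Delta_1,\ldots,\Delta_n$ be disjoint open discs of $\mathbb C$ with real centers $x_i$ and radii $R_i$. Put

$$\mathcal N=\{i:f(x_i)>A\},\qquad\mu_i=\frac1{R_i}\int_{x_i-R_i}^{x_i+R_i}e^f\,dx.$$

Then there exist $g\in\mathcal P_D$, a set $S\subset\mathcal N$, and real intervals $Z_i\subset\Delta_i$, $i\in S$, with union $Z$, such that:

a) $g(x)$ lies between $f(x)/4$ and $3f(x)/4$ for every $x\in\mathbb R\setminus Z$;

b) $\int_{Z_i}e^g\,dx\le10R_i$ for every $i\in S$;

c) $\sum_{i\in\mathcal N}(f-g)(x_i)\le C\left(D+\sum_{i\in\mathcal N}\log_+\mu_i\right)$.

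*Proof:* If $\mathcal N$ is empty, take $g=f/2$. Otherwise, put $\eta=10^{-3}$ and $H_i=f(x_i)$. Let $k_i$ be the number of zeros of $f$ in $\Delta_i$, with multiplicity, so that $\sum_ik_i\le D$.

*1) Selection of the Peaks:* We first discard the indices $i\in\mathcal N$ such that $\eta H_i\le24(k_i+\log_+\mu_i)$.

For each remaining index, let $I_i=[x_i-\rho_i,x_i+\rho_i]$, with $\rho_i\le R_i$, be the largest such interval on which $|f-H_i|\le H_i/2$. Put $\Lambda_i=\log(R_i/\rho_i)$. Since $2\rho_ie^{H_i/2}\le\mu_iR_i$, we have

$$\Lambda_i\ge H_i/3,\qquad k_i+\log_+\mu_i\le\eta\Lambda_i/8.\tag{12}$$

In particular, $\rho_i<R_i$, so $|f-H_i|=H_i/2$ at an endpoint of $I_i$.

For each integer $j$, let $\mathcal K_j$ be the union of the $I_i$ with $\lfloor H_i\rfloor=j$. Let $\omega_i$ be the mass of $I_i$ under the equilibrium probability measure of this set. We now discard the indices with $D\omega_i>j^3$. For each $j$, there are at most $D/j^3$ of them. Let $S$ be the set of indices that remain. Then

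$$\sum_{i\in\mathcal N\setminus S}H_i\le C\left(D+\sum_{i\in\mathcal N}\log_+\mu_i\right).\tag{13}$$

In Steps 2, 3, and 5, we fix $i\in S$, drop this index, and use the affine coordinate in which $\Delta_i$ is the unit disc. Thus $f(0)=H$, $\rho=e^{-\Lambda}$, and $\mu=\int_{-1}^1e^f$. We freely use numerical inequalities valid for large $\Lambda$. Since $\Lambda\ge A/3$, they determine $A_0$.

*2) Growth of $f$ Around a Peak:* Let $\mathcal K=\mathcal K_{\lfloor H\rfloor}$, with equilibrium measure $\varpi$ and Green function

$$G(z)=\int\log|z-y|\,d\varpi(y)-\log\operatorname{cap}\mathcal K.$$

The function $G$ is nonnegative, vanishes on $\mathcal K$, and is harmonic elsewhere. Bernstein's lemma [18, Theorem 5.5.7] gives

$$|f|\le e^{DG}\max_{\mathcal K}|f|\le2He^{DG}\quad\text{on }\mathbb C.$$

Since $G=0$ on $[-\rho,\rho]$,

$$G(z)+G(-z)=\int\left[\log|z^2-y^2|-\frac1\rho\int_{-\rho}^\rho\log|x-y|\,dx\right]d\varpi(y).$$

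Let $|z|\le1$. For $|y|\le\rho$, the bracket is at most $\log2+2\Lambda+2\le3\Lambda$. Every other point of $\mathcal K$ has $|y|\ge1$, and there the bracket is at most $\log|1-z^2/y^2|+2\rho^2/y^2$. Taking $z=1/2$ and using $G\ge0$, we get

$$\int_{|y|\ge1}y^{-2}\,d\varpi(y)\le24\Lambda\omega.$$

Taking for $z$ the imaginary unit $\mathrm i$, we then get $2G(\mathrm i)\le51\Lambda\omega$. For $|z|\ge1$, the inequality $|z^2-y^2|\le|z|^2+y^2$ and Harnack's inequality in the upper half-plane yield

$$G(z)\le G(z)+G(-z)\le2G(\mathrm i|z|)\le2|z|G(\mathrm i).$$

Since $D\omega\le H^3\le27\Lambda^3$, it follows that

$$|f(z)/f(0)|<e^{M|z|}\quad\text{for }|z|\ge1,\qquad\text{with }M=C\Lambda^4.$$

This has two consequences. By Jensen's formula,

$$f\text{ has at most }eM\lambda\text{ zeros in }\{|z|\le\lambda\},\quad\text{for every }\lambda\ge1.\tag{14}$$

By Landau's lemma [19, Sec. 3.9, Lemma $\alpha$], the bound $|f/f(0)|<e^M$ on the unit disc implies

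$$\left|\frac{f'(z)}{f(z)}-\sum_{|\beta|\le1/2}\frac1{z-\beta}\right|\le CM\quad\text{for }|z|\le\frac14,\tag{15}$$

where $\beta$ runs over the zeros of $f$.

*3) Factorization Near a Peak:* For each zero $\beta$, the integral $\int_0^\infty\min(|\beta|/r,r/|\beta|)\,dr/r$ equals $2$. By averaging and (12), there is $r\in[e^{-\Lambda/2},e^{-\Lambda/4}]$ such that

$$\sum_{|\beta|<1}\min(|\beta|/r,\ r/|\beta|)\le8k/\Lambda\le\eta.$$

Write $f=q\tilde f$, where $q$ is the monic real polynomial formed with the $d\le k$ zeros in $\{|z|<r\}$. Their moduli sum to at most $\eta r$. By (15),

$$|\tilde f'/\tilde f|\le CM+2\eta/r\le3\eta/r\quad\text{on }\{|z|\le r\}.\tag{16}$$

Put $\tau=\eta r/\max(d,1)$ and $B=|\tilde f(0)|\tau^d$. For $|z|\le3\tau$, the arithmetic–geometric mean inequality gives $|q|\le(4\tau)^d$, hence $|f|\le2\cdot4^dB$. By Cauchy's estimates,

$$|f'|\le2\cdot4^dB/\tau,\qquad|f''|\le4^{d+1}B/\tau^2\qquad\text{on }[-2\tau,2\tau].$$

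Now $\tau\ge\eta e^{-\Lambda/2}/\Lambda\ge\rho$, and $f$ changes by $H/2\ge1$ over a distance $\rho$ from $0$. The first estimate and (12) thus give $B\ge2e^{\Lambda/3}$.

On $[r/2,r]$ and on $[-r,-r/2]$, we have $|f|\ge B/2\ge e^{\Lambda/3}$. If $f$ were positive on either interval, then $\mu\ge(r/2)\exp(e^{\Lambda/3})$, contradicting (12). Hence $f(\pm r)<0$. Since $q(r)>0$ and $f(0)>0$, we deduce that $\tilde f<0$ on $[-r,r]$, that $d$ is even, and that $q(0)<0$. In particular, $d\ge2$.

Let $\sigma$ be the sum of the zeros of $q$. If $d=2$, put $c=\sigma/2$ and $b=0$. If $d\ge4$, put $c=0$ and $b=\sigma/(d-2)$. Then $|c|\le\tau$ and $|b|\le2\tau$. Define

$$q^\circ(z)=(z-c)^2\left((z-b)^2+\tau^2\right)^{d/2-1}.$$

Its zeros also have sum $\sigma$, and their moduli sum to at most $3\eta r$. Since $|\log(1-a)+a|\le|a|^2$ for $|a|\le1/2$,

$$\left|\log\frac{q^\circ(z)}{q(z)}\right|\le10\eta^2\frac{r^2}{|z|^2}\quad\text{for }|z|\ge r.\tag{17}$$

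Finally, the bound on $f''$ gives $f(c+y)+f(c-y)\ge2f(c)-1$ for $|y|\le y_0=\tau2^{-d-1}B^{-1/2}$. By convexity, $\mu\ge y_0e^{f(c)}$, that is,

$$f(c)\le\tfrac12\log(B/\tau^2)+\log\mu+(d+1)\log2.\tag{18}$$

*4) Interaction Between the Peaks:* We return to the original coordinate, in which these objects are denoted by $r_j$, $c_j$, $q_j$, and $q_j^\circ$. Put $Z_j=[x_j-r_j,x_j+r_j]$. We claim that, for every $z\in\mathbb C$,

$$\sum_{j\in S:\ z\notin\Delta_j}\frac{r_j^2}{|z-x_j|^2}\le1.\tag{19}$$

Order these indices by increasing distance $|z-x_j|$. Let $j$ have rank $p$, and put $\lambda=|z-x_j|\ge R_j$. The disc with center $x_j$ and radius $3\lambda$ contains the first $p$ discs, each of which contains a zero of $f$. By (14), $p\le3eM_j\lambda/R_j$. Consequently,

$$\frac{r_j}\lambda\le\frac{3eM_je^{-\Lambda_j/4}}p\le\frac1{2p},$$

which proves (19).

We now define

$$F=f\prod_{j\in S}\frac{q_j^\circ}{q_j},\qquad g(x)=\frac{F(x)}2\left(1-\sum_{j\in S}\frac{w_j^2}{(x-c_j)^2}\right),$$

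where the numbers $0<w_j\le\eta r_j/2$ will be chosen in Step 5. Both $F$ and $g$ belong to $\mathcal P_D$. A real point $x\notin Z$ lies in at most one disc. Hence, by (17) and (19), the product defining $F$ has a logarithm at most $20\eta^2$ in absolute value at $x$, and the sum defining $g$ is at most $2\eta^2$. This proves a).

*5) The New Peaks:* We use the normalized coordinate again. By (17) and (19), the function $m=\prod_{j\ne i}q_j^\circ/q_j$ has an analytic logarithm on the unit disc, bounded by $10\eta^2$. On $[-r,r]$, we have $F(x)=-(x-c)^2\kappa(x)$, where

$$\kappa(x)=|\tilde f(x)|\,m(x)\left((x-b)^2+\tau^2\right)^{d/2-1}.$$

By (16) and Cauchy's estimate for $\log m$,

$$\kappa(c)\ge B/(2\tau^2),\qquad|\kappa'/\kappa|\le d/\tau\quad\text{on }[-r,r].$$

We choose

$$H^*=\tfrac12\log\kappa(c),\qquad w^2=2H^*/\kappa(c).$$

Then (18) gives $f(c)\le H^*+\log\mu+d+1$.

Put $Y=\tau^2\kappa(c)\ge e^{\Lambda/3}$. Since $\Lambda/4\le\log(1/\tau)\le\Lambda$, we have $\Lambda/3\le H^*\le4\log Y$ and $d\le3\log Y$. Therefore

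$$dH^*w/\tau\le C(\log Y)^{5/2}Y^{-1/2}\le\eta.$$

In particular, $w\le\tau\le\eta r/2$, as required. Moreover, for $|x-c|\le2w$, both $\kappa(x)/\kappa(c)$ and $\tilde f(x)/\tilde f(c)$ are within $3\eta/H^*$ of $1$.

On $[-r,r]$, we can write

$$g(x)=\tfrac12\kappa(x)\left[w^2-(1-\varepsilon(x))(x-c)^2\right],$$

where $\varepsilon(x)\in[0,1/2]$ is the contribution of the indices $j\ne i$ to the sum defining $g$. Thus $g\le0$ on this interval when $|x-c|\ge2w$, while

$$\left|g(x)-H^*+\tfrac12\kappa(c)(1-\varepsilon(x))(x-c)^2\right|\le1\quad\text{for }|x-c|\le2w.$$

It follows that

$$\int_{-r}^re^g\le2r+e^{H^*+1}\sqrt{4\pi/\kappa(c)}\le10,$$

which is b).

If $d\ge4$, then $c=0$ and $g(0)=H^*$. If $d=2$, then $q(x)=(x-c)^2-a^2$ with $a>|c|$. In this case $|\tilde f(c)|\ge\frac34\kappa(c)$ and, by (12),

$$|\tilde f(c)|a^2=f(c)\le\tfrac32H^*.$$

Hence $|c|<a\le w$, and the preceding estimates apply at $0$. They give

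$$f(0)\le f(c)-\tfrac34\kappa(c)c^2+1,\qquad g(0)\ge H^*-\tfrac12\kappa(c)c^2-1.$$

In both cases,

$$f(0)-g(0)\le\log\mu+d+3\le\log_+\mu+3k.$$

For $i\in\mathcal N\setminus S$, property a) gives $(f-g)(x_i)\le H_i$. Summing and using (13), we obtain c). □

## APPENDIX II
## LOCAL REGULARITY OF THE DENSITIES OF THE MODEL

*Lemma 2.1:* Let $s=e^p\in\mathcal E_D$. Let $R(x)$ be the largest $R$ such that $(x-R,x+R)\subset\mathbb X$ and $|p-p(x)|\le2$ on this interval. Then, for all $\rho>0$,

$$P\{x:s(x)R(x)\le\rho\}\le CD\rho.$$

*Proof:* The case of constant $p$ is immediate. Otherwise, let $a_j\pm\mathrm ib_j$, with $b_j>0$, be the nonreal zeros of $p'$, and put

$$\gamma=\sum_jb_j^{-1}\mathbb 1_{(a_j-b_j,\,a_j+b_j)}.$$

Then $\int\gamma\le D-1$. Differentiating the factors of $p'$ shows that $(\log|p'|)''\le2\gamma^2$ away from the real zeros.

Cut $\mathbb X$ at the real zeros of $p'$ and at the jumps of $\gamma$. Subdivide further so that $\gamma|J|\le1$ on each piece $J$ where $\gamma\ne0$. This gives at most $2D$ open intervals. On each of them, for any fixed $x_J\in J$, the function

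$$w(x)=|p'(x)|\exp\left(-\gamma^2(x-x_J)^2\right)$$

is log-concave and satisfies $w\le|p'|\le ew$. It suffices to show that each $J$ contributes at most $C\rho$.

For $l\in\mathbb Z$, put $J_l=\{x\in J:l\le p(x)<l+1\}$. Call $l$ *inner* if $[l-1,l+2]\subset p(J)$. If $W$ is a primitive of $w$, then $w\circ W^{-1}$ is positive and concave, its derivative being $(w'/w)\circ W^{-1}$. If $l$ is inner and $x\in J_l$, then $W(x)$ is at distance at least $1/e$ from both ends of $W(J)$. Concavity gives

$$w(x')\le w(x)\left(1+e|p(x')-p(x)|\right)\quad\text{for all }x'\in J.$$

By the mean value theorem, for inner $l$ and $l'$,

$$|J_l|\le C(1+|l-l'|)|J_{l'}|,\qquad P(J_l)\le C(1+|l-l'|)e^{l-l'}P(J_{l'}).$$

Suppose that $l-1$, $l$, and $l+1$ are inner. On $J_l$, we have $R\ge\min(|J_{l-1}|,|J_{l+1}|)$, hence $sR\ge P(J_l)/C$. Each such cell which meets $\{sR\le\rho\}$ therefore has probability at most $C\rho$. Since $p$ is bounded above, one of them, if there are any, has a largest index $l'$. Summing the last display over $l\le l'$ bounds their total probability by $C\rho$.

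At most eight other cells are nonempty. On each of them, $s$ varies by a factor at most $e$, and $R(x)$ is at least the distance from $x$ to the ends of the cell. Each thus contributes at most $2e\rho$. □

## APPENDIX III
## CONTROL OF THE EMPIRICAL PROCESS

The first lemma is what avoids a factor $\log n$. It combines the random sampling argument of Clarkson and Shor [20] with a computation modeled on the vertex count for the zero cell of a Poisson hyperplane tessellation [21, Ch. 10].

*Lemma 3.1:* Let $V\subset\mathbb R^n$ be a linear space of dimension at most $d$, and let $Y_1,\ldots,Y_n$ be independent standard exponential variables. Put $B(v)=\{i:v_i^2>Y_i\}$ and $\mathcal B=\{B(v):v\in V\}$. For $0<a\le1$,

$$\mathbf E\sum_{B\in\mathcal B}e^{-a|B|}\le(21/a)^d.$$

*Proof:* We may assume $\dim V=d\ge1$. Call $u\in V$ a *node* if the coordinates in $T(u)=\{i:u_i^2=Y_i\}$ span the dual of $V$. Almost surely, every node has $|T(u)|=d$.

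Given $v\in V$, consider the polyhedron of all $u\in V$ such that

$$|u_i|\le\sqrt{Y_i}\ \text{ for }i\notin B(v),\qquad\operatorname{sgn}(v_i)u_i\ge\sqrt{Y_i}\ \text{ for }i\in B(v).$$

It is nonempty and contains no line. It therefore has a vertex $u$, which is a node satisfying $B(u)\subset B(v)\subset B(u)\cup T(u)$.

Let $\Gamma$ contain each index independently with probability $p=1-e^{-a}\ge a/2$. Let $N_\Gamma$ count the nodes with $T(u)\subset\Gamma$ and $B(u)\cap\Gamma=\emptyset$. Then

$$\sum_{B\in\mathcal B}e^{-a|B|}\le2^d\sum_{\text{nodes }u}(1-p)^{|B(u)|}=(2/p)^d\,\mathbf E_\Gamma N_\Gamma.$$

Fix $\Gamma$. If the coordinates in $\Gamma$ do not span the dual, then $N_\Gamma=0$. Otherwise, identify $V$ with $\mathbb R^d$ so that $|u|^2=\sum_{i\in\Gamma}u_i^2$, and let $L_T$ be the matrix of $u\mapsto(u_i)_{i\in T}$. A change of variables gives

$$\mathbf E_YN_\Gamma=2^d\int_{\mathbb R^d}\sum_{T\subset\Gamma,\ |T|=d}|\det L_T|\left(\prod_{i\in T}|u_i|\right)e^{-|u|^2}\,du.$$

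The Cauchy–Binet formula gives $\sum_T(\det L_T)^2=1$, and $\sum_T\prod_{i\in T}u_i^2\le e^{|u|^2}$. By the Cauchy–Schwarz inequality, $\mathbf E_YN_\Gamma\le2^d(2\pi)^{d/2}$. We conclude with $8\sqrt{2\pi}<21$. □

Let $n\ge2$. Recall that $\theta(v)=1-e^{-v^2}$, and define

$$U_i=P((-\infty,X_i]),\qquad\zeta_i=\max_{j\ne i}\log_+\frac1{n|U_j-U_i|}.\tag{20}$$

*Lemma 3.2:* Let $V$ be a linear space of measurable functions of dimension at most $d$. Let $A\ge1$ and $0<\delta\le1/3$. Let $\phi:\mathbb R\to[-A,A]$ be $1$-Lipschitz and monotone on each of $\mathbb R_-$ and $\mathbb R_+$, with $\phi(0)=0$. There is a random variable $\Xi\ge0$, with $\mathbf Ee^{\Xi/C(A,\delta)}\le e^d$, such that, for all $g\in V$,

$$n\nu_n(\phi(g))\le3\delta\,nP\theta(g)+\Xi,\tag{21}$$

$$\sum_{i:\,g(X_i)>A}(\zeta_i-56)\le2\delta\,nP\theta(g)+\Xi.\tag{22}$$

The constant $C(A,\delta)$ depends only on $A$ and $\delta$.

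*Proof:* Define the nonnegative variables

$$\Xi_\phi=\sup_{g\in V}\left\{n\nu_n(\phi(g))-\delta n(P_n+P)\theta(g)\right\},$$

$$\Xi'=\sup_{g\in V}\left\{\sum_{i:\,g(X_i)>A}(\zeta_i-56)-\delta nP_n\theta(g)\right\}.$$

The function $\theta$ satisfies the assumptions made on $\phi$, and $nP_n\theta(g)\le2nP\theta(g)+2\Xi_\theta$. Hence (21) and (22) hold with $\Xi=\Xi_\phi+\Xi_\theta+\Xi'$. By the inequalities of Hölder and Jensen, it suffices to bound $\mathbf Ee^{\lambda\Xi_\phi}$ and $\mathbf Ee^{\lambda\Xi'}$ by $e^{C(A,\delta)d}$ for some $\lambda=\lambda(A,\delta)>0$.

*a) Control of $\Xi_\phi$:* Put $\lambda=\delta/(4A^2)$ and $v_i=g(X_i)$, and let $\epsilon_i$ be independent random signs. We symmetrize while keeping the negative term, as in [22]. An independent copy of the sample and the inequalities of Jensen and Cauchy–Schwarz give

$$\mathbf Ee^{\lambda\Xi_\phi/2}\le\mathbf Ee^{\lambda Q},\qquad Q=\sup_v\sum_i\left[\epsilon_i\phi(v_i)-\delta\theta(v_i)\right].$$

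Condition on the sample. With the notation of Lemma 3.1,

$$\mathbf E_Y\left[|B(v)|+\sum_{i\notin B(v)}v_i^2\right]\le2\sum_i\theta(v_i).$$

Therefore $Q\le\mathbf E_Y\max_{B\in\mathcal B}\left(Q_B+Q_B'-\delta|B|/2\right)$, where

$$Q_B=\sup_v\sum_{i\in B}\epsilon_i\phi(v_i),\qquad Q_B'=\sup_v\sum_{i\notin B}\left[\epsilon_i\phi(v_i)-\tfrac\delta2v_i^2\right].$$

For fixed $B$, these two variables are independent.

The function $\phi$ is a sum of two bounded monotone functions. Each of them, composed with $V$, gives a Vapnik–Chervonenkis subgraph class of index at most $d+2$. Dudley's entropy bound thus gives $\mathbf EQ_B\le CA\sqrt{d|B|}$ [23, Secs. 2.2 and 2.6]. By the bounded differences inequality,

$$\mathbf Ee^{\lambda Q_B}\le\exp\left(C\lambda A\sqrt{d|B|}+\lambda^2A^2|B|/2\right)\le\exp\left(Cd+\lambda\delta|B|/4\right).$$

For $Q_B'$, we use the contraction inequality in the form established in the proof of [24, Theorem 4.12]. For a convex increasing function $\Phi$,

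$$\mathbf E\Phi\left(\sup_{(t_1,t_2)}[t_1+\epsilon\phi(t_2)]\right)\le\mathbf E\Phi\left(\sup_{(t_1,t_2)}[t_1+\epsilon t_2]\right),$$

where both suprema are over the same subset of $\mathbb R^2$. Applying it successively to the coordinates removes $\phi$. The supremum then equals $|\Pi\epsilon|^2/(2\delta)$, where $\Pi$ is an orthogonal projection of rank at most $d$. Hence

$$\mathbf Ee^{\lambda Q_B'}\le\mathbf Ee^{|\Pi\epsilon|^2/4}\le2^{d/2}.$$

Jensen's inequality and Lemma 3.1 now give

$$\mathbf Ee^{\lambda Q}\le e^{Cd}\,\mathbf E\sum_{B\in\mathcal B}e^{-\lambda\delta|B|/4}\le e^{C(A,\delta)d}.$$

*b) Control of $\Xi'$:* Color the indices red or blue by independent fair coins. Let $\mathbf E'$ denote expectation over the colors and the variables $Y_i$. For $g\in V$, put

$$B=\{i\text{ red}:g(X_i)^2>Y_i\},\qquad T=\{i\in B:g(X_i)>A\},$$

$$W_T=\sum_{j\text{ blue}}\max_{i\in T}\log_+\frac1{n|U_j-U_i|},$$

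with $W_\emptyset=0$. Suppose that $g(X_i)>A$. With probability at least $(1-e^{-1})/4\ge1/7$, the index $i$ belongs to $T$ and the nearest neighbor of $U_i$ is blue. A point is the nearest neighbor of at most two others, so that

$$\sum_{i:\,g(X_i)>A}\zeta_i\le14\,\mathbf E'W_T.$$

Since $\mathbf E'|B|\le nP_n\theta(g)$, we obtain

$$\Xi'\le\mathbf E'\max_{(B,T)}\left\{14W_T-56|T|-\delta|B|\right\}.$$

The family of pairs $(B,T)$ does not depend on the blue observations. Integrating over these, for a fixed pair,

$$\mathbf Ee^{W_T/2}\le\left(1+|T|\int_{-1/n}^{1/n}\left((n|u|)^{-1/2}-1\right)du\right)^n\le e^{2|T|}.$$

The sets $\{g>A\}$ form a class of Vapnik–Chervonenkis dimension at most $d$. Put $a=\delta/56$. By Sauer's lemma, a given $B$ occurs with at most $\sum_{l\le d}\binom{|B|}l\le a^{-d}e^{a|B|}$ sets $T$. Lemma 3.1, applied to the red coordinates, finally gives

$$\mathbf Ee^{\Xi'/28}\le a^{-d}\,\mathbf E\sum_Be^{-a|B|}\le(21/a^2)^d.\qquad\square$$
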